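# Waiting at Saddles: Exact Escape Exponents and the Long-Run Distribution of SGD with Normalization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## A RELATED WORK

**Equilibrium of Normalized Models** When a scale-invariant model is trained by SGD with learning rate $\eta$ and weight decay (WD) $\lambda$, the weight norm settles and the angular update per step approaches $\Delta\approx\sqrt{2\eta\lambda}$ (Van Laarhoven, 2017; Li et al., 2020; Wan et al., 2021). Wang & Wang (2022) and Li et al. (2022; 2024) prove convergence to an equilibrium within one basin, and the last of these shows that the basin is retained for an exponentially long time. Global descriptions, such as the Gibbs laws of Sadrtdinov et al. (2025), assume that the noise covariance has constant trace, which makes the norm deterministic.

Our starting point is the analysis of the noisy Rayleigh quotient (NRQ) by Anonymous (n.d.). That paper estimates a transition rate of exponential order $e^{-C/\Delta}$ from Kramers' formula, with the norm held at equilibrium. It shows separately that a norm out of equilibrium can drive the weight away from the optimum. This raises a question: can SGD push its own norm out of equilibrium in order to escape?

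**Rare Events of SGD** For SGD with a fixed step size, Azizian et al. (2024; 2025) determine the long-run distribution and hitting times, following Freidlin & Wentzell (2012). Their results do not cover normalized models as $\eta\lambda\to0$, because the effective step size is then a slow random variable. Large deviations of slow–fast systems are treated by Bouchet et al. (2016) and Kraaij & Schlottke (2020) for fast processes that mix. Here the fast process is itself metastable.

**Results of This Paper** We answer the question affirmatively. We determine the escape exponents (Theorem 1) and the large deviations of the stationary distribution (Theorem 2) for discrete SGD with WD. The results allow any number of normalized groups, any Morse–Bott loss, and state-dependent, non-Gaussian noise.

The exponents contain a term that the classical theory lacks. The most likely escape can balance on a low-noise saddle for order $1/(\eta\lambda)$ steps while WD shrinks the norm, and then cross the barrier with the enlarged effective learning rate. Section E derives two consequences.

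- For the Rayleigh quotient with ordinary sampling noise, the true escape exponent can be an arbitrarily small fraction of the Kramers exponent.
- Changing only the curvature at one saddle, with the noise and all critical values fixed, can move the stationary distribution from the global minima to a spurious minimum.

**Sources of the Methods** The geometric form of the action is from Heymann & Vanden-Eijnden (2008). The cost of remaining at an unstable equilibrium is known to be the sum of the unstable eigenvalues (Kifer, 1980; Di Gesù & Mariani, 2017; Arapostathis et al., 2018). The smoothing of subsolutions follows Fathi & Siconolfi (2004), and the balance equations in Section D follow Puhalskii (2020). What is new is that normalization with WD puts the cost of waiting and the cost of climbing on the same exponential scale, and couples them through the norm.

## B PRELIMINARIES

### B.1 Direction and norm

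The weight consists of $K$ scale-invariant groups $X^k\in\mathbb R^{p_k}\setminus\{0\}$, with $p_k\ge2$. Its direction $\theta=(X^k/|X^k|)_{k\le K}$ lies in the product $\mathcal S$ of unit spheres. Let $L:\mathcal S\to\mathbb R$ be the loss and $G(\theta,\xi)\in T_\theta\mathcal S$ a stochastic gradient. Derivatives in $\theta$ are Riemannian. With i.i.d. samples $\xi_n$, SGD with WD is

$$X^k_{n+1}=(1-\eta\lambda)X^k_n-\frac{\eta}{|X^k_n|}\,G^k(\theta_n,\xi_{n+1}).\tag{1}$$

**Assumption B.1.1.**

1) $L$ is smooth. Its critical set $\mathcal C$ is a finite disjoint union of compact connected submanifolds $C_j$, possibly points, and $\ker\nabla^2L(z)=T_zC_j$ for $z\in C_j$.

2) $\mathbb EG=\nabla L$, and $\Sigma(\theta)=\mathbb E\,GG^T$ is smooth. The map $G(\cdot,\xi)$ is bounded by $B(\xi)$ and is $B(\xi)$-Lipschitz, where $B\ge1$ and $\mathbb Ee^{tB}<\infty$ for all $t$.

3) $\mathbb P(\langle v,G(\theta,\xi)\rangle>0)>0$ for every $\theta$ and every nonzero $v\in T_\theta\mathcal S$.

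The assumption is in force throughout. It covers the NRQ with any positive definite noise covariance. Define

$$\Delta^2=(1-\eta\lambda)^{-2}-1,\qquad b_k=\frac{\Delta^2(1-\eta\lambda)^2}{\eta^2}|X^k|^4,\qquad s_k(\theta)=\mathbb E|G^k(\theta,\xi)|^2>0 .$$

Since $G^k\perp\theta^k$, one step of equation 1 is exactly

$$\theta^k\mapsto\frac{\theta^k-\Delta b_k^{-1/2}G^k}{\sqrt{1+\Delta^2|G^k|^2/b_k}},\qquad b_k\mapsto b_k\Big(\frac{1+\Delta^2|G^k|^2/b_k}{1+\Delta^2}\Big)^2.\tag{2}$$

Thus $Y_n=(\theta_n,b_n)$ is a Markov chain on $\mathcal Y=\mathcal S\times(0,\infty)^K$ with the single parameter $\Delta\sim\sqrt{2\eta\lambda}$. We study the limit $\Delta\to0$ with $L$ and $G$ fixed. The usual equilibrium is $b=s(\theta)$, where the root-mean-square angular update of each group is asymptotic to $\Delta$.

Let $\Gamma=\Gamma(b)$ multiply the $k$-th block of a vector by $b_k^{-1/2}$, so that $\Delta\Gamma$ is the effective learning rate. We use the following conventions.

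- A *box* is a set $\mathbb B=[1/\beta,\beta]^K$ containing $s(\mathcal S)$ in its interior. Constants may depend on the box, but never on $\Delta$.
- A set $O\subset\mathcal S$ is identified with $O\times(0,\infty)^K$.
- $\tau_F=\min\{n\ge0:Y_n\in F\}$ and $N_T=\lfloor T\Delta^{-2}\rfloor$.
- A probability is *negligible* if, for every $R$, it is at most $e^{-R/\Delta}$ for all small $\Delta$.

### B.2 The cost of moving and waiting

For $\zeta,v\in T_\theta\mathcal S$, set

$$H_b(\theta,\zeta)=\log\mathbb Ee^{-\langle\zeta,\Gamma G(\theta,\xi)\rangle},\qquad Z_b(\theta)=\{\zeta:H_b(\theta,\zeta)\le0\},\qquad \ell_b(\theta,v)=\max_{\zeta\in Z_b(\theta)}\langle\zeta,v\rangle .$$

For example, if $K=1$ and the noise is isotropic Gaussian with variance $\sigma(\theta)^2$, then

$$\ell_b(\theta,v)=\sqrt b\;\frac{\langle\nabla L,v\rangle+|\nabla L||v|}{\sigma^2}.\tag{3}$$

For $z\in\mathcal C$, let $h(z,b)$ be the sum of the positive eigenvalues of $-\Gamma\nabla^2L(z)$. This matrix is similar to the symmetric matrix $-\Gamma^{1/2}\nabla^2L(z)\Gamma^{1/2}$. Hence $h$ is locally Lipschitz in $b$, vanishes on components of local minima, and is positive on all other components. We call the points of those other components saddles.

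**Definition B.2.1.** An *itinerary* is a finite sequence of operations of the following two kinds, each starting where the previous one ended.

1) A *move* keeps $b$ fixed while $\theta$ follows a smooth curve $\varphi$ with $\dot\varphi\neq0$. It costs $\int\ell_b(\varphi,\dot\varphi)\,dt$.

2) A *wait* of duration $t$ keeps $\theta$ at a point $z\in\mathcal C$ while $b$ follows $\dot b=2(s(z)-b)$. It costs $\int_0^th(z,b(\tau))\,d\tau$.

For $x,y\in\mathcal Y$, define

$$W(x,y)=\lim_{\varepsilon\downarrow0}\ \inf\{\text{cost of an itinerary from }x\text{ to a point within }\varepsilon\text{ of }y\}.$$

For sets, take the infimum over both arguments. Let $V_b(\theta,\theta')$ be the infimal cost using moves alone. It is the classical quasipotential of SGD on $\mathcal S$ with the effective learning rate frozen at $\Delta\Gamma(b)$.

Let $\mathcal I$ index the components of local minima. For $i,j\in\mathcal I$, set

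$$\mathcal K_i=\operatorname{conv}s(C_i),\qquad\mathcal A_i=C_i\times\mathcal K_i,\qquad W_{ij}=W(\mathcal A_i,\mathcal A_j),\qquad\mathcal A=\bigcup_{i}\mathcal A_i .$$

For an isolated minimum $z$, the set $\mathcal A_i$ is the single equilibrium $(z,s(z))$.

### B.3 Main results

**Theorem 1** (Escape). *Let $O\subset\mathcal S$ be open and nonempty. Suppose that each $C_i$, $i\in\mathcal I$, is either contained in $O$ or disjoint from $\bar O$, and let $\mathcal I_O$ index the latter. Put*

$$w_-=\min_{i\in\mathcal I_O}W(\mathcal A_i,O),\qquad w_+=\max_{i\in\mathcal I_O}W(\mathcal A_i,O).$$

*If $Y_0\in\mathcal A_i$ for some $i\in\mathcal I_O$, then for every $\varepsilon>0$,*

$$\mathbb P\big(w_--\varepsilon\le\Delta\log\tau_O\le w_++\varepsilon\big)\to1.\tag{4}$$

*If $F\subset\mathcal Y$ is closed and $\min_{i\in\mathcal I_O}W(\mathcal A_i,F)>w_+$, then $\mathbb P(\tau_F\le\tau_O)\to0$.*

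*In particular, $\Delta\log\tau_O\to W(\mathcal A_i,O)$ in probability if $\mathcal I_O=\{i\}$, or if the minima outside $O$ are equivalent under symmetries of $G$ and $O$. When $O$ is a small neighborhood of all the other minima, this limit is $\min_{j\ne i}W_{ij}$.*

**Theorem 2** (Long-run distribution). *For small $\Delta$, the chain has an invariant probability measure. Let $E_i$ be the minimum of $\sum_{(j\to l)}W_{jl}$ over spanning trees of $\mathcal I$ directed toward $i$. Then any family $\pi_\Delta$ of invariant probability measures satisfies the large deviation principle on $\mathcal Y$ with speed $1/\Delta$ and good rate function*

$$I(y)=\min_{i\in\mathcal I}\big[E_i+W(\mathcal A_i,y)\big]-\min_{i\in\mathcal I}E_i.\tag{5}$$

*In particular, $\pi_\Delta$ concentrates exponentially near the sets $\mathcal A_i$ with minimal $E_i$.*

**Remark 1.** The following count explains why waits appear. Climbing a barrier has probability $e^{-\Theta(1/\Delta)}$. Staying at a saddle for $n$ steps has probability about $e^{-n\Delta h}$, and the norm needs $n=\Theta(\Delta^{-2})$ steps to change. So changing the norm at a saddle also has probability $e^{-\Theta(1/\Delta)}$. The two scales agree because of the square root in $\Delta\sim\sqrt{2\eta\lambda}$.

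### B.4 Properties of the cost

**Lemma B.4.1.** *The function $H_b(\theta,\cdot)$ is strictly convex with compact sublevel sets. The function $\ell$ is nonnegative and upper semicontinuous, and $\ell_b(\theta,-\Gamma\nabla L)=0$. On every box there are $\kappa,c,C>0$ such that*

$$|\zeta|\le C|\nabla L|\ \text{ for }\zeta\in Z_b(\theta),\qquad H_b(\theta,\kappa\nabla L+e)\le-c|\nabla L|^2\ \text{ for }|e|\le c|\nabla L|,\tag{6}$$

$$\kappa\langle\nabla L,v\rangle+c|\nabla L||v|\le\ell_b(\theta,v)\le C|\nabla L||v|,\qquad|\ell_b-\ell_{b'}|\le C|b-b'||\nabla L||v|.\tag{7}$$

*Proof.* Condition 3), applied to $\pm v$, shows that $\langle v,G\rangle$ is not constant. This gives strict convexity. By the same condition and compactness, $\mathbb E(-\langle\zeta,\Gamma G\rangle)_+^2\ge2c|\zeta|^2$. The inequality $e^x\ge1+x+x_+^2/2$ then yields

$$e^{H_b(\theta,\zeta)}\ge1-C|\zeta||\nabla L|+c|\zeta|^2 .$$

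This proves compactness and the first part of equation 6. For $|\zeta|\le1$ we have $H_b\le-\langle\zeta,\Gamma\nabla L\rangle+C|\zeta|^2$. Choosing $\kappa$ small and then $c\ll\kappa$ gives the second part.

Equation 7 follows from equation 6 and $Z_b=\Gamma^{-1}Z_{(1,\dots,1)}$. The sets $Z_b(\theta)$ contain $0$, are locally bounded and have closed graph, so $\ell$ is nonnegative and upper semicontinuous. Finally, Jensen's inequality gives $\langle\zeta,-\Gamma\nabla L\rangle\le H_b(\theta,\zeta)\le0$ on $Z_b(\theta)$. □

Fix a box $\mathbb B$. Allow itineraries also to *jump* from $(\theta,b)$ to $(\theta,b')$, with $b,b'\in\mathbb B$, at cost $\Lambda|b-b'|$. Let $W_\Lambda(x,y)$ be the resulting infimal cost from $x$ to $y$. It satisfies the triangle inequality and is Lipschitz in both arguments.

**Lemma B.4.2.** *On $\mathcal S\times\mathbb B$ we have $W_\Lambda\uparrow W$ as $\Lambda\to\infty$. Consequently, $W$ is jointly lower semicontinuous and satisfies the triangle inequality, and $W_\Lambda(A,F)\uparrow W(A,F)$ for compact $A,F\subset\mathcal S\times\mathbb B$.*

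*Proof.* Continuity of $W_\Lambda$ gives $W_\Lambda\le W$. Suppose that $\sup_\Lambda W_\Lambda(x,y)<R$. Take an itinerary with jumps from $x$ to $y$ of cost below $R$. Its jumps have total length at most $R/\Lambda$.

Delete the jumps, keeping all curves, waiting points and durations. Let $e$ be the difference between the old and new $b$-coordinates. It is constant during moves and satisfies $\dot e=-2e$ during waits. Hence $|e|\le R/\Lambda$ throughout, and the integral of $|e|$ over all waits is at most $R/(2\Lambda)$. The total waiting cost therefore changes by $O(1/\Lambda)$.

Summing the lower bound in equation 7 over the moves gives

$$\sum\int|\nabla L||\dot\varphi|\,dt\le(R+\kappa\operatorname{osc}L)/c .$$

By the last bound in equation 7, the total moving cost also changes by $O(1/\Lambda)$. Neither estimate depends on the number of operations. The new endpoint is within $R/\Lambda$ of $y$, so $W(x,y)\le R$. The remaining claims follow because $W$ is an increasing limit of continuous functions that satisfy the triangle inequality. □

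**Lemma B.4.3.** *For $x\in\mathcal A_i$, we have $W(x,y)=0$ if and only if $y\in\mathcal A_i$. Moreover, $W_{ij}<\infty$ for all $i,j$.*

*Proof.* Moves and waits within $C_i$ are free. Write a point of $\mathcal K_i$ as a convex combination $\sum_l\alpha_ls(z_l)$. Cycle through the points $z_l$, waiting $\alpha_lt$ at each. As $t\to0$ and the total duration tends to infinity, $b$ converges to the given point. Thus $W(x,y)=0$ for $y\in\mathcal A_i$.

Conversely, by equation 7, an itinerary from $x$ of cost $\varepsilon$ never raises $L$ above $L(C_i)+\varepsilon/\kappa$. For small $\varepsilon$ it stays within $O(\sqrt\varepsilon)$ of $C_i$. It can then wait only on $C_i$, so $b$ remains in $\mathcal K_i$.

Moving to $C_j$ and waiting there for a long time shows that $W_{ij}<\infty$. □

## C PROOF OF THEOREM 1

### C.1 One-step estimates

A *test function* is a smooth, compactly supported function on $\mathcal Y$. For such a function, put

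$$\mathcal H_\Delta u(y)=\log\mathbb E_y\exp\frac{u(Y_1)-u(y)}{\Delta}.$$

At $z\in\mathcal C$, write $J=-\Gamma\nabla^2L(z)$ and $D=\Gamma\Sigma(z)\Gamma$. Both act on $T_z\mathcal S$, where $D$ is positive definite.

**Lemma C.1.1** (Expansion). *For each test function $u$ there is a continuous function $\mathcal Du$ such that, uniformly on compact sets,*

$$\mathcal H_\Delta u=H_b(\theta,\nabla_\theta u)+\Delta\,\mathcal Du+O(\Delta^2).\tag{8}$$

*If $z\in\mathcal C$ and $\nabla_\theta u(z,b)=0$, then*

$$\mathcal Du(z,b)=\tfrac12\operatorname{Tr}(D\nabla_\theta^2u)+2\langle s(z)-b,\nabla_bu\rangle.\tag{9}$$

*Suppose that $H_b(\theta,\nabla_\theta u)\le-c|\nabla L|^2$ on a compact set $F$, with $c>0$, and that $\mathcal Du<\mu$ at the points of $F$ with $\theta\in\mathcal C$. Then $\mathcal H_\Delta u\le\mu\Delta$ on $F$ for small $\Delta$.*

*Proof.* For $v\perp\theta^k$, the curve $t\mapsto(\theta^k-tv)/|\theta^k-tv|$ has no tangential acceleration at $t=0$. Taylor's formula in equation 2 therefore gives

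$$\frac{u(Y_1)-u(y)}\Delta=-\langle\nabla_\theta u,\Gamma G\rangle+\Delta\psi+O(\Delta^2B^3),$$

$$\psi=\tfrac12\nabla^2_\theta u[\Gamma G,\Gamma G]+2\sum_k(|G^k|^2-b_k)\,\partial_{b_k}u .$$

The left side of the first line is also $O(B)$. Both estimates remain true when $\Delta B>1$, because $u$ is bounded.

Exponentiate and use $\mathbb EB^me^{CB}<\infty$ for all $m$. This proves equation 8, with $\mathcal Du$ equal to the mean of $\psi$ under the law tilted by $e^{-\langle\nabla_\theta u,\Gamma G\rangle}$. Equation 9 follows.

For the last claim, the points of $F$ with $\theta\in\mathcal C$ have a neighborhood in $F$ on which $H_b\le0$ and $\mathcal Du\le\mu-\varepsilon$. On the rest of $F$, the term $H_b$ is bounded above by a negative constant. □

**Lemma C.1.2** (Averaging of the norm). *Define $\bar b_0=b_0$ and $\bar b_{n+1}=\bar b_n+2\Delta^2(s(\theta_n)-\bar b_n)$. For all $T,\varepsilon>0$, the probability that $\max_{n\le N_T}|b_n-\bar b_n|>\varepsilon$ is negligible, uniformly for $Y_0$ in compact sets. In particular, if $b_0$ lies in a compact subset of the interior of a box, the probability of leaving that box by time $N_T$ is negligible.*

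*Proof.* The sequence $\bar b_n$ stays in the convex hull of $b_0$ and $s(\mathcal S)$. Take a box containing this hull in its interior, take $\varepsilon$ small, and stop the chain when $b_n$ leaves the box.

The probability that $B(\xi_n)>1/\Delta$ for some $n\le N_T$ is negligible. For one coordinate, put

$$\rho_n=\big[b_{n+1}-b_n-2\Delta^2(s(\theta_n)-b_n)\big]\mathbb 1\{B(\xi_{n+1})\le1/\Delta\}.$$

By equation 2, $|\rho_n|\le C\min(\Delta^2B^2,\Delta B)$, and the conditional mean of $\rho_n$ is $O(\Delta^4)$. For every fixed $t>0$, the conditional expectation of $e^{\pm t\rho_n/\Delta}$ is thus at most $1+C_t\Delta^2$. The maximal inequality gives

$$\mathbb P\Big(\max_{n\le N_T}\Big|\sum_{m<n}\rho_m\Big|>\varepsilon'\Big)\le2e^{C_tT}e^{-t\varepsilon'/\Delta}.$$

This is negligible, since $t$ is arbitrary. When no truncation occurs, the error $e_n=b_n-\bar b_n$ satisfies $e_{n+1}=(1-2\Delta^2)e_n+\rho_n$. Summation by parts bounds $|e_n|$ by twice the displayed maximum. □

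### C.2 Test functions that detect the saddles

For a symmetric operator $S$ on $T_z\mathcal S$, put $\mathcal R(S)=SJ+J^TS+SDS$. Suppose that $u(\cdot,b)$ has zero gradient and Hessian $S$ at $z\in\mathcal C$. Expanding $H_b$ to second order gives

$$H_b(\theta,\nabla_\theta u)=\tfrac12\langle x,\mathcal R(S)x\rangle+O(|x|^3)\qquad\text{at }\theta=\exp_zx.\tag{10}$$

**Lemma C.2.1.**

1) *There is a smooth symmetric $S(z,b)$, defined for $z\in C_j$, which annihilates $T_zC_j$ and satisfies $\mathcal R(S)=0$ and $\frac12\operatorname{Tr}(DS)=-h$.*

2) *Given $z\in\mathcal C$, a box and $\delta>0$, there are $\nu>0$ and a smooth $Q(b)\succ0$ such that $\mathcal R(-Q)=\nu\,\mathrm{Id}$ and $\frac12\operatorname{Tr}(DQ)\le h+\delta$ on the box.*

*Proof.* 1) On minima take $S=0$. Otherwise, let $\Pi$ be the spectral projection onto the positive eigenspaces of $J$, viewed as a map onto its range. Then $\Pi J=J_+\Pi$, where $J_+$ is the restriction of $J$. The inertia of $J$ is constant along $C_j$, so these objects are smooth in $(z,b)$. The operator

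$$M=\int_0^\infty e^{-tJ_+}\,\Pi D\Pi^T\,e^{-tJ_+^T}\,dt\succ0$$

solves $J_+M+MJ_+^T=\Pi D\Pi^T$. Put $S=-\Pi^TM^{-1}\Pi$. Then

$$SJ+J^TS=-\Pi^TM^{-1}(\Pi D\Pi^T)M^{-1}\Pi=-SDS,\qquad\operatorname{Tr}(DS)=-2\operatorname{Tr}J_+=-2h .$$

Also, $\Pi$ annihilates $\ker J=T_zC_j$.

2) We use the following standard fact (Lancaster & Rodman, 1995). For $D\succ0$ and $\nu>0$, the equation $QJ+J^TQ-QDQ+\nu\,\mathrm{Id}=0$ has a unique solution $Q\succ0$. The matrix $J-DQ$ is stable, and its eigenvalues together with their negatives form the spectrum of

$$\begin{pmatrix}J&-D\\-\nu\,\mathrm{Id}&-J^T\end{pmatrix}.$$

Stability and the implicit function theorem make $Q$ smooth in $b$. Let $\mu_l$ be the eigenvalues of $J$. By continuity of spectra, $\operatorname{Tr}(J-DQ)\to-\sum_l|\mu_l|$ as $\nu\to0$, uniformly on the box. Hence $\operatorname{Tr}(DQ)\to\sum_l(\mu_l+|\mu_l|)=2h$. □

The next lemma combines a constraint for moves and a constraint for waits into one test function.

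**Lemma C.2.2.** *Let $\mathbb B\subset\operatorname{int}\mathbb B'$ be boxes. Let $u$ be Lipschitz on $\mathcal S\times\mathbb B'$, with $\nabla_\theta u\in Z_b(\theta)$ almost everywhere. Then $u$ equals a function $u_j(b)$ on $C_j\times\mathbb B'$. Suppose that $g$ is continuous on $\mathcal C\times\mathbb B'$ and that, for almost every $b$,*

$$2\langle s(z)-b,\nabla u_j(b)\rangle-h(z,b)\le g(z,b)\qquad\text{for all }j\text{ and all }z\in C_j.\tag{11}$$

*Then for every $\delta>0$ there are a test function $v$ and $c'>0$ such that*

$$|v-u|\le\delta\ \text{ and }\ H_b(\theta,\nabla_\theta v)\le-c'|\nabla L|^2\ \text{ on }\mathcal S\times\mathbb B,\qquad\mathcal Dv\le g+\delta\ \text{ on }\mathcal C\times\mathbb B .$$

*Proof.* Let $d=\operatorname{dist}(\theta,\mathcal C)$. By condition 1), $d$ is comparable to $|\nabla L|$. Equation 6 gives $|\nabla_\theta u|\le Cd$. Thus $u$ does not depend on $\theta\in C_j$, and $|u-u_j|\le Cd^2$ near $C_j$.

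**Smoothing** Average $u(R\theta,b+b')$ against a smooth probability density on $\prod_kSO(p_k)\times\mathbb R^K$, supported within distance $\rho$ of the identity. This gives a smooth function $u^\rho$. Mollify $u_j$ in $b$ to obtain $u_j^\rho$. As $\rho\to0$, both converge uniformly. Convexity and uniform continuity of $H$ on compact sets give

$$H_b(\theta,\nabla_\theta u^\rho)\le o(1)\qquad\text{uniformly on }\mathcal S\times\mathbb B .$$

Likewise, $u_j^\rho$ satisfies equation 11 on $\mathbb B$ up to an error $o(1)$.

**Local correction** Near $C_j$, write $\theta=\exp_zx$ with $z\in C_j$ and $x\perp T_zC_j$. Put $q=\frac12\langle x,S(z,b)x\rangle$, with $S$ from Lemma C.2.1. Since $S$ annihilates $T_zC_j$, the Hessian of $q$ at $z$ is $S$. Equation 10 gives $H_b(\theta,\nabla_\theta q)\le Cd^3$.

**Gluing** For small $r,\varepsilon>0$, take a smooth cutoff $\chi\in[0,1]$, depending on $\log d$, such that

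$$\chi=1\ \text{ for }d\ge r,\qquad\chi=0\ \text{ for }d\le r':=re^{-2/\varepsilon},\qquad|\nabla\chi|\le\varepsilon/d .$$

For small $\alpha>0$, define

$$v=(1-\alpha)\big[\chi u^\rho+(1-\chi)(u_j^\rho+q)\big]+\alpha\kappa L,$$

and cut it off outside $\mathcal S\times\mathbb B$. We choose the parameters in the order $\alpha,\varepsilon,r,\rho$.

For small $\rho$, we have $|u^\rho-u_j^\rho-q|\le Cd^2$ on $r'\le d\le r$, with $C$ independent of the four parameters. The term of $\nabla_\theta v$ containing $\nabla\chi$ therefore has norm at most $C\varepsilon d$. For small $\varepsilon$ it can be written as $\alpha e$ with $|e|\le c|\nabla L|$. Thus

$$\nabla_\theta v=(1-\alpha)\chi\,\nabla_\theta u^\rho+(1-\alpha)(1-\chi)\,\nabla_\theta q+\alpha(\kappa\nabla L+e).$$

Convexity and equation 6 give

$$H_b(\theta,\nabla_\theta v)\le\chi\,o(1)+(1-\chi)Cd^3-\alpha c|\nabla L|^2\le-\tfrac12\alpha c|\nabla L|^2 .$$

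Here a small $r$ controls the cubic term. A small $\rho$ then controls the first term, which vanishes for $d\le r'$.

On $C_j$ we have $\nabla_\theta v=0$, $\nabla_\theta^2v=(1-\alpha)S+\alpha\kappa\nabla^2L$ and $\nabla_bv=(1-\alpha)\nabla u_j^\rho$. Equation 9 yields

$$\mathcal Dv=(1-\alpha)\big[2\langle s(z)-b,\nabla u_j^\rho\rangle-h\big]+O(\alpha)\le g+O(\alpha)+o(1).$$

Finally, $|v-u|\le O(\alpha)+O(r^2)+o(1)$. All errors can therefore be made smaller than $\delta$. □

### C.3 Transition probability bounds

**Proposition C.3.1.** *In each statement, the probability bound holds for all sufficiently small $\Delta$.*

1) *(Upper bound) Let $A$ be compact, $F$ closed and $w<W(A,F)$. There is a neighborhood $U$ of $A$ such that, for every $T$,*
$$\sup_{y\in U}\mathbb P_y(\tau_F\le N_T)\le e^{-w/\Delta}.$$

2) *(Return bound) Let $A$ be compact, $U\supset\mathcal A$ open and $R>0$. There is $T$ such that*
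$$\sup_{y\in A}\mathbb P_y(\tau_U>N_T)\le e^{-R/\Delta}.$$

3) *(Lower bound) Let $w>W(x,y)$, and let $U$ be a neighborhood of $y$. There are $T$ and a neighborhood $U'$ of $x$ such that*
$$\inf_{x'\in U'}\mathbb P_{x'}(\tau_U\le N_T)\ge e^{-w/\Delta}.$$

*Proof.* **Upper bound** Choose boxes with $A\subset\mathcal S\times\operatorname{int}\mathbb B$ and $\mathbb B\subset\operatorname{int}\mathbb B'$. Put $F'=F\cap(\mathcal S\times\mathbb B)$. By Lemma B.4.2 on $\mathbb B'$, there are $\Lambda$ and $\varepsilon>0$ such that $u=W_\Lambda(A,\cdot)$ exceeds $w+3\varepsilon$ on $F'$. Choose a neighborhood $U$ of $A$, relatively compact in $\mathcal S\times\operatorname{int}\mathbb B$, on which $u<\varepsilon$. This choice does not involve $T$.

Along any operation, $u$ increases by at most the cost. Short moves therefore give $\langle\nabla_\theta u,e\rangle\le\ell_b(\theta,e)$ for all tangent vectors $e$, wherever $u$ is differentiable. Since $Z_b(\theta)$ is closed and convex, $\nabla_\theta u\in Z_b(\theta)$. Short waits give equation 11 with $g=0$.

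Given $T$, apply Lemma C.2.2 with $\delta=\varepsilon/(2+2T)$. By Lemma C.1.1, $\mathcal H_\Delta v\le2\delta\Delta$ on $\mathcal S\times\mathbb B$. Hence $\exp(v(Y_n)/\Delta-2\delta\Delta n)$ is a supermartingale until $b_n$ leaves $\mathbb B$. The probability of reaching $F'$ by time $N_T$, before that exit, is at most

$$\exp\frac{\varepsilon+2\delta+2\delta T-w-3\varepsilon}{\Delta}=e^{-(w+\varepsilon)/\Delta}.$$

The probability of the exit is negligible by Lemma C.1.2.

**Return bound** Choose the boxes in the same way. Let $\chi_i$ be a smooth function equal to $1$ near $C_i$ and to $0$ near the other critical components. Put

$$u=\kappa L+\varepsilon\sum_{i\in\mathcal I}\chi_i(\theta)\operatorname{dist}(b,\mathcal K_i)^2 .$$

For small $\varepsilon$, equation 6 gives $\nabla_\theta u\in Z_b(\theta)$. Equation 11 holds with $g=-h$ on saddles. On a minimal component $C_i$ it holds with $g=-4\varepsilon\operatorname{dist}(b,\mathcal K_i)^2$, because $\mathcal K_i$ is convex and contains $s(z)$.

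On the compact set $(\mathcal C\times\mathbb B)\setminus U$, we have $g\le-3\mu$ for some $\mu>0$. Lemma C.2.2 with $\delta=\mu$, followed by Lemma C.1.1, gives $\mathcal H_\Delta v\le-\mu\Delta$ on $(\mathcal S\times\mathbb B)\setminus U$. The probability of remaining in this set up to time $N_T$ is at most $\exp(\operatorname{osc}v/\Delta-\mu\Delta N_T)$. Take $T$ large and use Lemma C.1.2 for the exit from $\mathbb B$.

**Lower bound for a move** Some itinerary from $x$ of cost below $w$ ends in the interior of $U$. By the strong Markov property, choosing neighborhoods backward along the itinerary, it suffices to treat one move and one wait.

Consider a move along $\varphi$ at a fixed $b$. For $\delta>0$, let $\zeta_t$ maximize $\langle\zeta,\dot\varphi_t\rangle$ subject to $H_b(\varphi_t,\zeta)\le\delta$. The constraint set is compact and strictly convex, and $H_b(\varphi_t,0)<\delta$. Hence $\zeta_t$ is unique and continuous, and $\nabla_\zeta H_b(\varphi_t,\zeta_t)$ is a positive continuous multiple of $\dot\varphi_t$. Reparametrize the curve so that

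$$\dot\varphi_t=\nabla_\zeta H_b(\varphi_t,\zeta_t),\qquad0\le t\le t_1 .$$

The integral $\int\langle\zeta_t,\dot\varphi_t\rangle\,dt$ does not depend on the parametrization, and it decreases to the cost of the move as $\delta\downarrow0$. Fix $\delta$ so that it is below $w$.

Define a measure $\mathbb Q$ by giving $\xi_{n+1}$, for $n<t_1/\Delta$, the conditional density

$$\exp\big(-\langle\zeta_{n\Delta},\Gamma(b)G(\theta_n,\xi)\rangle-H_b(\theta_n,\zeta_{n\Delta})\big).$$

Here the formula for $H_b$ is applied to vectors of the ambient space. Under $\mathbb Q$, all conditional moments of $B$ are bounded. The conditional mean of $-\Gamma(b)G$ is $\nabla_\zeta H_b(\theta_n,\zeta_{n\Delta})$, which is Lipschitz in $\theta_n$. On a box,

$$b_{n+1}-b_n=O(\Delta^2B^4),\qquad\theta_{n+1}-\theta_n=-\Delta\Gamma(b_n)G+O(\Delta^2B^2).$$

Over $t_1/\Delta$ steps, the martingale part of $\theta_n$ has variance $O(\Delta)$. By Doob's and Gronwall's inequalities, $\max_n|Y_n-(\varphi_{n\Delta},b)|\to0$ in $\mathbb Q$-probability as $\Delta\to0$ and $Y_0\to x$. The same variance bound gives

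$$\Delta\log\frac{d\mathbb Q}{d\mathbb P}\to\int_0^{t_1}\big(\langle\zeta_t,\dot\varphi_t\rangle-\delta\big)dt<w$$

in $\mathbb Q$-probability. So for some $w'<w$, with $\mathbb Q$-probability at least $1/2$, the chain reaches $U$ and $d\mathbb Q/d\mathbb P\le e^{w'/\Delta}$. This event has $\mathbb P$-probability at least $\frac12e^{-w'/\Delta}$.

**Lower bound for a wait** Consider a wait at $z$ with path $b(\tau)$, $0\le\tau\le t$, and cost $w_0<w$. Take a box containing the path in its interior, and fix small $\delta,\varepsilon>0$. Let $Q$ and $\nu$ be as in Lemma C.2.1.

Choose a test function $u\le0$ with the following form for $b$ in the box. On the ball $\{\theta=\exp_zx:|x|<r\}$, it equals $-\frac12\langle x,Q(b)x\rangle$. Outside the ball, it is at most $-\varrho$ for some $\varrho>0$. For small $r$ and $\Delta$, equations 8–10 give

$$\mathcal H_\Delta u\ge\tfrac\nu4|x|^2-\Delta\big(h(z,b)+3\delta\big)\qquad\text{on the ball}.\tag{12}$$

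Put $f=(e^{u/\Delta}-e^{-\varrho/\Delta})_+\in[0,1]$. We claim that, for $b$ in the box,

$$\mathbb E_yf(Y_1)\ge e^{-\Delta(h(z,b)+4\delta)}f(y).\tag{13}$$

Only points with $f(y)>0$ need checking, and these lie over the ball. We have $\mathbb E_yf(Y_1)\ge e^{u/\Delta}e^{\mathcal H_\Delta u}-e^{-\varrho/\Delta}$, which proves the claim if $\mathcal H_\Delta u\ge0$. Otherwise equation 12 forces $|x|^2\le C\Delta$, so $e^{u/\Delta}$ is bounded below by a positive constant. The spare factor $e^{\delta\Delta}$ in equation 12 then contributes at least a constant multiple of $\Delta$, which exceeds $e^{-\varrho/\Delta}$. This proves equation 13.

Let $\sigma$ be the first time at which $\theta_n$ is outside the ball or $|b_n-b(n\Delta^2)|>\varepsilon$. By equation 13,

$$f(Y_{n\wedge\sigma})\exp\Big(\Delta\sum_{m<n\wedge\sigma}(h(z,b_m)+4\delta)\Big)$$

is a submartingale. For $Y_0$ near $(z,b(0))$ we have $f(Y_0)\ge e^{-\delta/\Delta}$. Therefore

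$$\mathbb Ef(Y_{N_t\wedge\sigma})\ge\exp\Big(-\frac{w_0+\delta+4\delta t+C\varepsilon t+o(1)}\Delta\Big).\tag{14}$$

On $\{\sigma\le N_t\}$, either $f(Y_\sigma)=0$ or $|b_\sigma-b(\sigma\Delta^2)|>\varepsilon$. If $r$ and $|b_0-b(0)|$ are small relative to $\varepsilon$, then $|\bar b_\sigma-b(\sigma\Delta^2)|\le\varepsilon/2$. The second alternative is thus negligible by Lemma C.1.2. So the left side of equation 14 is at most $\mathbb P(\sigma>N_t)$ plus a negligible term. On $\{\sigma>N_t\}$ we have $Y_{N_t}\in U$ if $r$ and $\varepsilon$ are small. Taking $\delta$ and $\varepsilon$ small completes the proof. □

### C.4 Escape times

*Proof of Theorem 1.* **Upper bound in equation 4** Let $w>w_+$. By Lemma B.4.3, Proposition C.3.1(3) and compactness, there are $T$ and a relatively compact open set $U\supset\mathcal A$ with $\mathbb P_y(\tau_O\le N_T)\ge e^{-w/\Delta}$ for all $y\in U$.

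Divide the trajectory into trials. Each trial runs for $N_T$ steps and then continues until the chain is in $U$. By Lemma C.1.2 and Proposition C.3.1(2), there is $T'$ such that a trial lasts more than $N_{T'}$ steps with conditional probability at most $e^{-(w+2)/\Delta}$.

Fix $\varepsilon\in(0,1)$ and consider the first $\lceil e^{(w+\varepsilon)/\Delta}\rceil$ trials. With probability tending to one, none lasts longer than $N_{T'}$ and at least one reaches $O$. This proves the upper bound.

**Lower bound in equation 4** Let $F$ be closed and $0<w<\min_{i\in\mathcal I_O}W(\mathcal A_i,F)$. For $i\in\mathcal I_O$, choose a relatively compact open $U_i\supset\mathcal A_i$ as in Proposition C.3.1(1). For the other $i$, choose such a neighborhood inside $O$. Put $U=\bigcup_iU_i$.

Start from any point of $U_i$ with $i\in\mathcal I_O$, and apply the return bound after the first step. For a suitable $T$, except with probability $3e^{-w/\Delta}$, the chain returns to $U$ during $[1,N_T]$ and avoids $F$ during $[0,N_T]$. Every visit to $U$ before $\tau_O$ is to such a $U_i$. A union bound over the time of the last visit before $\tau_F$ gives

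$$\mathbb P(\tau_F\le\tau_O\wedge n)\le3(n+1)e^{-w/\Delta}.\tag{15}$$

Short moves have small cost, so $W(\mathcal A_i,\bar O)=W(\mathcal A_i,O)$. Taking $F=\bar O$ proves the lower bound when $w_->0$, and the bound is trivial when $w_-=0$. Taking $w>w_+$ in equation 15 and using the upper bound proves the claim about $F$.

Finally, from a small neighborhood of a minimal component $C_j$, the flow $-\Gamma\nabla L$ approaches $C_j$ at zero cost. Waiting on $C_j$ then approaches $\mathcal A_j$ at zero cost. This identifies the last exponent as $\min_{j\ne i}W_{ij}$. □

## D PROOF OF THE RESULTS ON THE STATIONARY DISTRIBUTION

### D.1 Bounds on the norm

**Lemma D.1.1.** *For small $\Delta$, an invariant probability measure exists. For every $R$ there is a compact set whose complement has mass at most $e^{-R/\Delta}$ under every invariant probability measure, for all small $\Delta$.*

*Proof.* Fix a group, and put $a=b_k^{-1/2}$ and $q=1/\Delta$. Equation 2 reads

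$$a'=\frac{a(1+\Delta^2)}{1+\Delta^2a^2|G^k|^2}.$$

Choose $a_+$ with $a_+^2\min s_k\ge3$. For $a\ge a_+$, Bernoulli's inequality gives

$$\mathbb E(a'/a)^q\le e^\Delta\,\mathbb E\big(1+\Delta a_+^2|G^k|^2\big)^{-1}\le e^\Delta(1-3\Delta+O(\Delta^2))\le1-\Delta .$$

Hence $\mathbb E(a')^q\le(1-\Delta)a^q+2a_+^q$ for all $a$.

Next choose $a_-\le1$ with $a_-^2\,\mathbb EB^2e^B\le1/4$. We use $\log(1+x^2)\le\min(x^2,x)$ and $e^x\le1+xe^x$ for $x\ge0$. For $a\le a_-$, these give

$$\mathbb E(a/a')^q\le(1+\Delta^2)^{-q}(1+\Delta/4)\le1-\Delta/2 .$$

For $a>a_-$, we have $1/a'\le\max(a,1/a_-)(1+\Delta^2B^2)$. With $C_0=\mathbb Ee^B$, it follows that, for all $a$,

$$\mathbb E(a')^{-q}\le(1-\Delta/2)a^{-q}+C_0(a^q+a_-^{-q}).$$

Therefore $\Phi=\sum_k(b_k^{q/2}+2C_0\Delta^{-1}b_k^{-q/2})$ satisfies

$$\mathbb E_y\Phi(Y_1)\le(1-\Delta/2)\Phi(y)+C_1^q$$

for a constant $C_1$. The chain is Feller and $\Phi$ has compact sublevel sets, so the Krylov–Bogoliubov theorem gives an invariant probability measure.

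For any invariant probability $\pi$, iterate the drift bound and apply it to $\min(\Phi,m)$. Letting the number of steps and then $m$ tend to infinity gives $\pi(\Phi)\le2C_1^q/\Delta$. By Markov's inequality, the mass outside $\mathcal S\times[1/\beta,\beta]^K$ is at most $2\Delta^{-1}(C_1/\sqrt\beta)^{1/\Delta}$. □

### D.2 Identification of the rate function

*Proof of Theorem 2.* On a space with a countable base, an exponentially tight sequence has a subsequence satisfying a large deviation principle with a good rate function (Dembo & Zeitouni, 1998, Lemma 4.1.23). By Lemma D.1.1, it suffices to show that every such subsequential rate function $\tilde I$ equals $I$.

We work along the subsequence, with the two-sided stationary chain. Lemma D.1.1 and Proposition C.3.1(2) show that for every open $U\supset\mathcal A$ and every $R$, there is $T$ with

$$\mathbb P(Y_0,\dots,Y_{N_T}\notin U)\le e^{-R/\Delta}.\tag{16}$$

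**Reduction to the minima** In the notation of Proposition C.3.1(3), stationarity gives

$$(N_T+1)\,\pi_\Delta(U)\ge\pi_\Delta(U')\,e^{-w/\Delta}.$$

Shrinking $U$ to $y$ yields $\tilde I(y)\le\tilde I(x)+W(x,y)$. By Lemma B.4.3, $\tilde I$ takes a constant value $I_i\in[0,\infty]$ on $\mathcal A_i$.

For the reverse inequality, fix $y$ and finite numbers $w_i<W(\mathcal A_i,y)$ and $I_i'<I_i$. By lower semicontinuity, $y$ has a compact neighborhood $F$ with $W(\mathcal A_i,F)>w_i$ for all $i$. Choose open sets $U_i\supset\mathcal A_i$ so small that Proposition C.3.1(1) applies and $\pi_\Delta(U_i)\le e^{-I_i'/\Delta}$.

If $Y_{N_T}\in F$, then either the chain avoided $\bigcup_iU_i$ during $[0,N_T]$, or it went from some $U_i$ to $F$ during that interval. Thus

$$\pi_\Delta(F)\le e^{-R/\Delta}+(N_T+1)\sum_ie^{-(I_i'+w_i)/\Delta}.$$

Together, the two inequalities prove

$$\tilde I(y)=\min_i\big[I_i+W(\mathcal A_i,y)\big].\tag{17}$$

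Since $\inf\tilde I=0$, we have $\min_iI_i=0$. Since $W_{ij}<\infty$, every $I_i$ is finite.

**Balance across a cut** We claim that, for every nonempty proper subset $\mathcal I'\subset\mathcal I$,

$$\min_{i\in\mathcal I',\,j\notin\mathcal I'}(I_i+W_{ij})=\min_{i\in\mathcal I',\,j\notin\mathcal I'}(I_j+W_{ji}).\tag{18}$$

Fix $\varepsilon>0$. Choose disjoint compact neighborhoods $F_j$ of the $\mathcal A_j$ with $W(\mathcal A_i,F_j)>W_{ij}-\varepsilon$. Then choose open sets $\mathcal A_i\subset U_i\subset F_i$ for which Proposition C.3.1(1) applies to every $F_j$, and $\pi_\Delta(U_i)\le e^{-(I_i-\varepsilon)/\Delta}$.

Let $\mathcal E_n$ be the event that the latest visit to $\bigcup_iU_i$, up to time $n$, exists and has its index in $\mathcal I'$. Stationarity gives

$$\mathbb P(\mathcal E_0\setminus\mathcal E_1)=\mathbb P(\mathcal E_1\setminus\mathcal E_0).$$

Splitting according to the time of the latest visit, and using equation 16, we obtain

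$$\mathbb P(\mathcal E_0\setminus\mathcal E_1)\le e^{-R/\Delta}+(N_T+1)\sum_{i\in\mathcal I',\,j\notin\mathcal I'}e^{-(I_i+W_{ij}-2\varepsilon)/\Delta}.$$

Conversely, let $i\in\mathcal I'$ and $j\notin\mathcal I'$. A passage from $U_i$ to $U_j$ forces one of the events $\mathcal E_n\setminus\mathcal E_{n+1}$. Proposition C.3.1(3) therefore gives, for some $T'$,

$$N_{T'}\,\mathbb P(\mathcal E_0\setminus\mathcal E_1)\ge e^{-(I_i+W_{ij}+2\varepsilon)/\Delta}.$$

The same two bounds hold for $\mathcal E_1\setminus\mathcal E_0$ with the sides of the cut exchanged. Taking $R$ large and $\varepsilon$ small proves equation 18.

**Solution of the balance equations** Consider the continuous-time chain on $\mathcal I$ with rates $e^{-W_{ij}/\Delta}$. By the Markov chain tree theorem, its stationary mass at $i$ is proportional to the sum, over trees directed toward $i$, of the products of the rates (Freidlin & Wentzell, 2012, Chapter 6). Its stationary flow across each cut is balanced. Taking logarithmic limits shows that $(E_i)$ solves equation 18.

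Let $\mathcal I'$ be the set on which $I_i-E_i$ attains its maximum $\mu$, and suppose that $\mathcal I'\ne\mathcal I$. Replacing $(E_i)$ by $(I_i)$ increases the left side of equation 18 by exactly $\mu$, and the right side by strictly less than $\mu$. This is a contradiction. Hence $I_i=E_i-\min_jE_j$, and equation 17 is equation 5. Lemma B.4.3 identifies the zero set of $I$. □

## E PROOF OF THE RESULTS BEYOND KRAMERS' LAW

For an isolated minimum $z$, call $V_{s(z)}(z,O)$ the *Kramers exponent*. It is the prediction obtained by freezing the norm at equilibrium. When $K=1$, write $V$ for $V_b$ at $b=1$. Then $V_b=\sqrt b\,V$ and $h(z,b)=h(z,1)/\sqrt b$.

To compute $W(\mathcal A_i,O)$, we may stop each itinerary inside $O$ during the first move that meets $O$. All waits then take place outside $O$.

### E.1 When a frozen norm suffices

**Corollary E.1.1.** *In the setting of Theorem 1, let $i\in\mathcal I_O$.*

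1) *If $s$ takes a single value $s_*$ on $\mathcal C\setminus O$, then $W(\mathcal A_i,O)=V_{s_*}(C_i,O)$.*

2) *If $\mathcal C\setminus O=C_i$, then the escape exponent is $\inf_{b\in\mathcal K_i}V_b(C_i,O)$. For $K=1$, it equals $(\min_{C_i}s)^{1/2}\,V(C_i,O)$.*

*Proof.* In case 1), waits do not change $b$ and can be deleted. In case 2), $b$ stays in $\mathcal K_i$, and the moves after the last wait cost at least the stated infimum. Conversely, every point of $C_i\times\mathcal K_i$ is an admissible starting point. □

By part 2), escape from a manifold of minima occurs at the effective learning rate of its least noisy point.

Part 1) covers the isotropic NRQ of Anonymous (n.d.), with $L=\frac12\theta^T\operatorname{diag}(a_l,a_h,\dots,a_h)\theta$ and $s_*=(p-1)\sigma^2$. By equation 3, the cheapest path from $e_1$ to a neighborhood of $-e_1$ is a great circle. Thus

$$\Delta\log\tau_O\to\frac{\sqrt{p-1}\,(a_h-a_l)}{\sigma}.$$

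This establishes, for discrete SGD, the exponent of the Kramers approximation used there.

### E.2 Escaping by waiting at a saddle

**Corollary E.2.1.** *Let $K=1$. Suppose that the critical points outside $O$ are one minimum $z_1$ and one saddle $z_2$, both outside $\bar O$, and that $s_2:=s(z_2)<s_1:=s(z_1)$. If $G(-\theta,\xi)=-G(\theta,\xi)$ and $O=-O$, each $z_j$ may instead stand for an antipodal pair. Put $h=h(z_2,1)$ and $v_j=V(z_j,O)$. Starting from $(z_1,s_1)$, we have, in probability,*

$$\Delta\log\tau_O\to\min\Big\{\sqrt{s_1}\,v_1,\ \ \sqrt{s_1}\,V(z_1,z_2)+\Psi(b_*)\Big\},\tag{19}$$

*where*

$$\Psi(b)=v_2\sqrt b+\int_b^{s_1}\frac{h\,d\beta}{2\sqrt\beta\,(\beta-s_2)},\qquad b_*=\min\Big\{s_1,\ s_2+\frac h{v_2}\Big\},$$

*with $b_*=s_1$ if $v_2=0$.*

*Proof.* The integral is the cost of waiting at $z_2$ while the norm variable falls from $s_1$ to $b$. Both terms in equation 19 are therefore infima of costs of itineraries. Moreover,

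$$2\sqrt b\,\Psi'(b)=v_2-\frac h{b-s_2},$$

so $b_*$ minimizes $\Psi$ on $(s_2,s_1]$.

An itinerary with no wait at $z_2$ has $b\equiv s_1$ and costs at least $\sqrt{s_1}v_1$. Any other itinerary pays at least $\sqrt{s_1}V(z_1,z_2)$ before its first wait at $z_2$. Let $\underline b$ be its smallest value of $b$. Only waits at $z_2$ lower $b$, so they cost at least the integral from $\underline b$ to $s_1$. The moves after the first such wait cost at least $v_2\sqrt{\underline b}$. Theorem 1 now gives equation 19. □

If $s_1v_2\ge h$ and $s_2\to0$ with the other quantities fixed, then

$$\Psi(b_*)\to2\sqrt{h\,v_2}-h/\sqrt{s_1}.$$

In this limit, the exponent grows as the square root of the remaining barrier $v_2$, and it depends on the curvature of the saddle.

The mechanism arises without any designed noise. Consider streaming PCA, in which SGD with WD is applied to the sample Rayleigh quotient $-(x^TX)^2/(2|X|^2)$. Its stochastic gradient is

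$$G=-(x^T\theta)(\mathrm{Id}-\theta\theta^T)x .$$

Let the coordinates $x_j$ be independent and uniform on $[-\sqrt{3c_j},\sqrt{3c_j}]$. Fix $c_1>c_2>0$. For large $p$, take $2/p\ge c_3>\dots>c_p>0$ with $\sum_{j\ge3}c_j=1$. Put

$$r(\theta)=\sum_{j\ge3}\theta_j^2,\qquad O=\{r>1/2\}.$$

Then $\tau_O$ is the time at which SGD loses the two-dimensional signal subspace.

**Corollary E.2.2** (Failure of Kramers' law for the Rayleigh quotient). *Let $w_p$ be the limit in probability of $\Delta\log\tau_O$, starting from equilibrium at $e_1$. Let $w_p^{\mathrm{Kr}}$ be the Kramers exponent. Then $w_p^{\mathrm{Kr}}\to\infty$, and*

$$\lim_{p\to\infty}\frac{w_p}{w_p^{\mathrm{Kr}}}=\sqrt{\frac{c_2(1+c_1)}{c_1(1+c_2)}}<1 .$$

*The right side tends to $0$ as $c_2\to0$.*

*Proof.* Conditions 1) and 2) of Assumption B.1.1 are immediate. For condition 3), $\langle v,G\rangle=-(x^T\theta)(x^Tv)$ is positive for $x$ near $\varepsilon(\theta-v)$, which lies in the interior of the support for small $\varepsilon$.

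The critical points outside $O$ are $\pm e_1$ and $\pm e_2$. Since $s(e_j)=c_j\sum_{l\ne j}c_l$, Corollary E.2.1 applies with

$$s_1=c_1(1+c_2),\qquad s_2=c_2(1+c_1),\qquad h=c_1-c_2 .$$

None of these depends on $p$.

**Moving between $e_1$ and $e_2$ has bounded cost** Let $\theta$ lie in the plane of $e_1,e_2$. Condition on $(x_1,x_2)$ and apply Jensen's inequality. This shows that projecting $\zeta$ onto that plane does not increase $H_1(\theta,\zeta)$. Along the circle, $\ell_1$ is therefore at most its value in the two-dimensional model. Hence $V(e_1,e_2)$, $V(e_2,e_1)$ and $|v_1-v_2|$ are bounded uniformly in $p$.

**Reaching $O$ has cost at least linear in $p$** Put $\alpha=x_1\theta_1+x_2\theta_2$ and $\beta=\sum_{j\ge3}x_j\theta_j$, which are independent. For $1/4\le r\le1/2$,

$$-\langle\nabla r,G\rangle=2(\alpha+\beta)\beta-2r(\alpha+\beta)^2\le-\tfrac14(\alpha+\beta)^2+4\beta^2\le-\tfrac18\alpha^2+5\beta^2 .$$

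Consequently,

$$\exp H_1\big(\theta,\tfrac p{120}\nabla r\big)\le\mathbb Ee^{-p\alpha^2/960}\;\mathbb Ee^{p\beta^2/24}.$$

By Hoeffding's lemma, $\beta$ is sub-Gaussian with variance proxy at most $6/p$. The second factor is thus at most $\sqrt2$. One of $|\theta_1|,|\theta_2|$ is at least $1/2$, so the density of $\alpha$ is uniformly bounded. The first factor is thus $O(p^{-1/2})$.

For large $p$, it follows that $\frac p{120}\nabla r\in Z_1(\theta)$ throughout the band $1/4\le r\le1/2$. Every path from $\pm e_1$ or $\pm e_2$ to $O$ crosses this band, so $v_1,v_2\ge p/480$.

Finally, for each fixed $b\in(s_2,s_1]$, we have $v_2\sqrt{s_2}\le\Psi(b_*)\le v_2\sqrt b+O(1)$. Equation 19 gives $w_p/v_1\to\sqrt{s_2}$, whereas $w_p^{\mathrm{Kr}}=\sqrt{s_1}\,v_1$. □

### E.3 Selection of minima by saddle curvature

**Corollary E.3.1.** *There are two losses on the circle, with the same gradient noise, critical points and critical values, which agree outside an arbitrarily small neighborhood of one local maximum and have the following property. For the first, $\pi_\Delta$ concentrates at the global minima. For the second, it concentrates at a non-global minimum.*

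*Proof.* Take a Morse function whose critical points, in cyclic order, and critical values are as follows.

| Point | $z_0$ | $z_1$ | $y_1$ | $z_3$ | $y_2$ | $z_2$ |
|---|---|---|---|---|---|---|
| $L$ | 1 | 0 | 10 | 5 | 10 | 0 |

Make it symmetric under the reflection that fixes $z_0$ and $z_3$. In the angular coordinate, let $G=L'+\sigma(\theta)\xi$ with $\xi$ standard Gaussian. Choose a smooth symmetric $\sigma$ with values in $[1/10,1]$ and $\sigma(z_0)=1/10$. Let $\sigma=1$ outside an arc around $z_0$ on which $L\ge199/200$.

By equation 3, $\ell_b(\theta,v)=2\sqrt b\,(L'v)_+/\sigma^2$. Thus $V(z_1,z_0)\le3$. The curvature $h=|L''(z_0)|$ can be given any positive value by modifying $L$ arbitrarily close to $z_0$, while preserving all the properties above.

An itinerary from $(z_3,1)$ has $b=1$ until it passes $y_1$ or $y_2$. Hence $W_{31}=W_{32}=10$. By symmetry, $W_{13}=W_{23}$ and $W_{12}=W_{21}$. Listing the trees gives

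$$E_3=W_{13}+\min(W_{12},W_{13}),\qquad E_1=E_2=10+\min(W_{12},W_{13}).$$

Suppose first that $h\ge20$. Consider an itinerary from $(z_1,1)$ to a point near $z_3$, and let $\underline b$ be its smallest value of $b$. Its waits cost at least $h(\underline b^{-1/2}-1)$, and its moves cost at least $20\,\underline b^{1/2}$. Therefore $W_{13}\ge20$, and $E_1=E_2<E_3$.

Suppose next that $h\le1/3$. Move to $z_0$, at cost at most $3$. Wait until $b=1/25$, at cost

$$\int_{1/25}^1\frac{h\,d\beta}{2\sqrt\beta\,(\beta-1/100)}\le\frac{16h}3<2 .$$

Descend to $z_1$ and climb to $y_1$, at cost $20/5=4$. Then descend to $z_3$ and wait there at no cost. Therefore $W_{13}<9$, and $E_3<E_1=E_2$. Theorem 2 gives the conclusion in both cases. □

The two losses have the same barrier heights, the same noise and the same geometry near every minimum. These data therefore do not determine which minimum SGD with normalization and WD selects.

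## References

Anonymous. Appendix to a paper on spherical motion dynamics in the noisy Rayleigh quotient. Manuscript under double-blind review, n.d.

Ari Arapostathis, Anup Biswas, and Vivek S. Borkar. Controlled equilibrium selection in stochastically perturbed dynamics. *Annals of Probability*, 46, 2018.

Waïss Azizian, Franck Iutzeler, Jérôme Malick, and Panayotis Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *International Conference on Machine Learning*, 2024.

Waïss Azizian, Franck Iutzeler, Jérôme Malick, and Panayotis Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. In *International Conference on Machine Learning*, 2025.

Freddy Bouchet, Tobias Grafke, Tomás Tangarife, and Eric Vanden-Eijnden. Large deviations in fast–slow systems. *Journal of Statistical Physics*, 162, 2016.

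Amir Dembo and Ofer Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Giacomo Di Gesù and Mauro Mariani. Full metastable asymptotic of the Fisher information. *SIAM Journal on Mathematical Analysis*, 49, 2017.

Albert Fathi and Antonio Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Inventiones Mathematicae*, 155, 2004.

Mark I. Freidlin and Alexander D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

Matthias Heymann and Eric Vanden-Eijnden. The geometric minimum action method: A least action principle on the space of curves. *Communications on Pure and Applied Mathematics*, 61, 2008.

Yuri Kifer. On the principal eigenvalue in a singular perturbation problem with hyperbolic limit points and circles. *Journal of Differential Equations*, 37, 1980.

Richard C. Kraaij and Mikola C. Schlottke. A large deviation principle for Markovian slow-fast systems. *arXiv preprint arXiv:2011.05686*, 2020.

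Peter Lancaster and Leiba Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

Zhiyuan Li, Kaifeng Lyu, and Sanjeev Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *Advances in Neural Information Processing Systems*, 33, 2020.

Zhiyuan Li, Tianhao Wang, and Dingli Yu. Fast mixing of stochastic gradient descent with normalization and weight decay. *Advances in Neural Information Processing Systems*, 35, 2022.

Zhiyuan Li, Yi Wang, and Zhiren Wang. Fast equilibrium of SGD in generic situations. In *International Conference on Learning Representations*, 2024.

Anatolii A. Puhalskii. Large deviation limits of invariant measures. *arXiv preprint*, 2020.

Ildus Sadrtdinov, Ekaterina Lobacheva, Ivan Klimov, Mikhail Burtsev, Mikhail I. Katsnelson, and Dmitry Vetrov. Can stationary distributions of scale-invariant neural networks be described by the thermodynamics of an ideal gas? *arXiv preprint arXiv:2511.07308*, 2025.

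Twan Van Laarhoven. L2 regularization versus batch and weight normalization. *arXiv preprint arXiv:1706.05350*, 2017.

Ruosi Wan, Zhanxing Zhu, Xiangyu Zhang, and Jian Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. *Advances in Neural Information Processing Systems*, 34, 2021.

Yi Wang and Zhiren Wang. Three-stage evolution and fast equilibrium for SGD with non-degenerate critical points. In *International Conference on Machine Learning*, 2022.
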